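# The Price of Deflation in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation completes a low-rank matrix by estimating the residual from a few entries, subtracting the estimate, and repeating. Hardt and Wootters set this method aside because each subtraction can double the rank of the residual. We determine what the doubling costs. For an incoherent matrix with nonzero singular values $\sigma_1,\dots,\sigma_k$, deflation with fresh samples reaches spectral error $\varepsilon\le\sigma_k$ from
$$\sum_{i=1}^k 4^{\sqrt{\log_2(\sigma_i/\varepsilon)}}$$
entries per row, up to factors polylogarithmic in the dimension. Its dependence on the condition number is therefore subpolynomial. We prove a matching lower bound for every matrix and for a broad class of spectral deflation schemes, with arbitrary step sizes and adaptive sample sizes.

## 1 Introduction

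Matrix Completion asks for an unknown $n\times n$ matrix $M$ of rank $k$, given a random sample of its entries. Spectral estimates make errors proportional to the largest singular value. The number of samples they need to see the smallest one is thus polynomial in the condition number $\kappa=\sigma_1/\sigma_k$.

The obvious remedy is *standard deflation*: estimate what is visible, subtract it, and run the same estimator on what remains. Hardt and Wootters [HW14, Section 2.1], who attribute the suggestion to [JNS13], point out the difficulty. The error of one estimate becomes signal for the next, so the number of directions to be learned can double at each step. They avoid this with *soft* deflation, which refits all earlier directions in each epoch and achieves a logarithmic dependence on $\kappa$.

Their objection identifies an obstacle, but it does not give a bound in either direction. Standard deflation might be no better than a single spectral estimate. With well-chosen ranks and step sizes, it might also be as good as soft deflation.

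> **Main Problem:** How many samples does standard deflation need?

We show that the answer lies strictly between these two possibilities, and we find it for every spectrum.

### 1.1 Our Results

As in [HW14], $M$ is symmetric. Write $\log=\log_2$ and $\log_+=\max(\log,0)$, and define
$$\Psi(M,\varepsilon)=\sum_{i=1}^k4^{\sqrt{\log_+(\sigma_i/\varepsilon)}} .$$

**Deflation works.** With smoothed subspace iteration as the estimator, standard deflation reaches error $\varepsilon$ from $O(\mu\Psi\log^6n)$ samples per row, where $\mu$ is a coherence parameter (Theorem 1). No eigengap is needed, and no estimate is ever revised. For $\varepsilon=\sigma_k/2$ we have $\Psi\le k\,4^{\sqrt{\log 2\kappa}}=k\kappa^{o(1)}$. So standard deflation already gives what [HW14] asked for: a fast algorithm with sublinear dependence on $\kappa$.

**The bound is tight.** We consider schemes that add up terms extracted from freshly sampled matrices by a power step, a top eigenvector, or a truncation well above the noise level. For every $M$, such a scheme needs $\Omega(\Psi/\log 2k)-k$ samples per row (Theorem 2). This holds even if it knows $M$ and chooses all its weights at the end.

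For example, take bounded $k$ and $\mu$, and $\varepsilon=\sigma_1/n$. The cost of deflation is then $4^{\sqrt{\log n}}$ samples per row, up to polylogarithmic factors. Soft deflation needs only polylogarithmically many.

**A stronger black box does not help.** A least squares subroutine of target rank $r$ can promise an error proportional to $\sigma_{r+1}$. We show that this promise alone cannot remove a factor $4^{\sqrt{\log\kappa}}$ from deflation (Theorem 3).

## 2 Preliminaries

### 2.1 Technical Overview

**Where the exponent comes from.** With $d$ samples per row, a residual of rank $m$ can be estimated to relative error about $\sqrt{m/d}$. If the rank doubles in each round, progress stops after $\log d$ rounds, at relative error
$$\prod_{j<\log d}\sqrt{2^j/d}\approx2^{-(\log d)^2/4}.$$
Solving for $d$ gives the summands of $\Psi$.

**Why the doubling is unavoidable.** We must rule out cancellations between the errors of different steps. We first show that the signal-to-noise ratios of the vectors extracted from one sample sum to $O(d)$. As a result, any $m$ vectors produced with $D$ samples per row have Gram determinant at least $(C(1+D/m))^{-m}$. We then prove a deterministic inequality: if unit vectors $x_i$ have such determinants, then $\sum_i\alpha_ix_ix_i^T$ can shrink by only $O(\sqrt{1+D/m})$ when the number of terms doubles from $m$ to $2m$.

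**Ensuring coherence.** The upper bound needs the *joint* span of all the estimates to stay incoherent. Losing a constant factor per round would change the base $4$. We add Gaussian noise that dominates the sampling error, which gives the joint span a well-conditioned, nearly Gaussian basis.

### 2.2 Further Discussion of Related Work

The closest work is by Kelner, Li, Liu, Sidford and Tian [KLLST23]. Their partial completion algorithm adds up truncated SVDs of sampled residuals. It offsets geometric rank growth by making more progress per iteration, at a subpolynomial cost. The balance behind Theorem 1 is thus due to them. Their algorithm recovers 99% of the rows and columns, and they refit to recover the rest. Theorem 1 recovers the whole matrix without refitting, and it has the sharp exponent. We know of no earlier lower bound showing that rank growth forces this overhead.

Subspace iteration with fresh samples, and noise addition to control coherence, come from Hardt [Har14]. Upper bounds on error propagation in sequential rank-one regression appear in [VLK25]. Greedy rank-one methods for completion include Frank–Wolfe [JS10] and matrix pursuit [WLL+15].

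Algorithms that revise their estimates have improved greatly since [HW14]; see [JN15, CLY26]. Hariri [Har26] attains $O(\mu k\log n)$ samples per row with no dependence on $\kappa$. Theorem 2 shows that the deflation schemes considered here cannot match this.

### 2.3 Notation

We write $\|A\|$ for the spectral norm, $\|A\|_{2,\infty}$ for the largest row norm, and $\|A\|_\infty$ for the largest absolute entry. The column space is $\mathcal R(A)$. For symmetric $A$, the matrix $[A]_r$ keeps the $r$ eigenvalues of largest magnitude.

Let $U^{(\le r)}$ hold the top $\min(r,k)$ eigenvectors of $M$. The *coherence* $\mu$ is the least number with $\|U^{(\le r)}\|_{2,\infty}^2\le\mu r/n$ for all $r$. It is at most $k$ times the coherence used in [HW14], and it is $O(\log n)$ for random eigenvectors.

A *sample of degree $d$* is a symmetric set $\Omega$ containing each pair $i\le j$ independently with probability $p=d/n$. The matrix $P_\Omega(A)$ equals $A/p$ on $\Omega$ and zero elsewhere. As in [HW14], each step uses a fresh independent sample. The *budget* $D$ bounds the sum of their degrees. The letter $G$ denotes a fresh matrix with independent $N(0,1/n)$ entries.

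## 3 Algorithms and Results

The algorithm takes $\varepsilon$, $\mu$ and an upper bound $\bar\Psi\ge\Psi(M,\varepsilon)$. For large constants $C_1,C_2$, set
$$b=\lceil\log\log n\rceil+13,\qquad J=\lceil\log\bar\Psi\rceil+b,\qquad L=\lceil\log n\rceil+11,$$
$$\ell_j=2^j\lceil C_1(\mu+\log n)\rceil,\qquad m_j=(j+2)2^{j-1},\qquad d=C_2\ell_J\log^2n,$$
$$\varepsilon_j=\varepsilon\,2^{(J-j)(J-j+1)/4},\qquad \tau_j=\varepsilon_{j+1}/120 .$$

> **Algorithm 1 (Deflate).** Start from $\widehat M=0$. Each $\Omega$ below is a fresh sample of degree $d$. For $j=0,\dots,J-1$:
>
> 1. Let $R=M-\widehat M$ and $X=0\in\mathbb R^{n\times\ell_j}$.
> 2. Repeat $L$ times: form $S=P_\Omega(R)X+\tau_jG$, and replace $X$ by an orthonormal basis of $\mathcal R(S)$.
> 3. Add $B=[XX^TP_\Omega(R)XX^T]_{m_j}$ to $\widehat M$.

### 3.1 Additive schemes

We now define the class covered by the lower bound. Put $\theta=n^{-1/20}$.

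In step $t$, an *additive scheme* chooses a degree $d\ge1$, a symmetric matrix $A$ scaled so that $\|A\|_\infty\le1/n$, and one of the rules below. These choices may depend arbitrarily on the past and on $M$. Typically $A$ is a multiple of the residual. The scheme then receives $Z=P_\Omega(A)$ for a fresh sample of degree $d$, and extracts a subspace $\mathcal X_t$. Write $\mathcal W_t=\mathcal R(M)+\sum_{t'<t}\mathcal X_{t'}$.

- **Power step.** Choose in advance $\tau\in[0,1]$ and a matrix $V$ with at most $d$ columns and $\|V\|\le1$. Then $\mathcal X_t$ is spanned by the left singular vectors of $ZV+\tau G$ with singular value at least $\theta$.
- **Top eigenvector.** If $\|Z\|\ge\theta$, then $\mathcal X_t$ is spanned by one eigenvector with eigenvalue $\pm\|Z\|$. Otherwise it is zero.
- **Truncation.** Here we require $\mathcal R(A)\subseteq\mathcal W_t$, which holds for the residual. Then $\mathcal X_t$ is spanned by at most $d$ eigenvectors of $Z$ whose eigenvalues have magnitude at least $\max(\theta,4d^{1/4}\|Z-A\|)$.

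The output is $\widehat M=\sum_tB_t$, where each $B_t$ is any symmetric matrix with $\mathcal R(B_t)\subseteq\mathcal X_t$, chosen after the last step.

The cutoff $\theta$ discards only directions that are polynomially small in $n$ on the scale of the current input. Subject to it, the class includes fresh-sample versions of rank-one matrix pursuit and of Frank–Wolfe on the nuclear norm ball, started at zero. Line search, away steps and fully corrective weights are all allowed. The class also includes Algorithm 1, as we check in Section 7.

### 3.2 Statement of the main theorems

**Theorem 1.** *There is a constant $C$ such that, if $C\mu\bar\Psi\log^6n\le n$, then Algorithm 1 has budget $D\le C\mu\bar\Psi\log^6n$ and achieves $\|M-\widehat M\|\le\varepsilon$ with probability at least $1-1/n$.*

**Theorem 2.** *Fix a symmetric $M$ of rank $k\ge 1$ and an additive scheme with budget $D$, where $k+D\le n^{1/100}$. With probability $1-O(n^{-0.09})$, every choice of the $B_t$ and every $\varepsilon>0$ with $\|M-\widehat M\|\le\varepsilon$ satisfy*
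$$k+D\ \ge\ 2^{-24}\max_{r\le k}\ r\,4^{\sqrt{\log_+(\sigma_r/\varepsilon)}}\ \ge\ \frac{2^{-24}\,\Psi(M,\varepsilon)}{1+\ln k}.$$

For $\kappa_0\ge1\ge\delta>0$, a *$(\kappa_0,\delta)$-oracle* accepts a symmetric $R$ and a rank $r$ with $\sigma_1(R)\le\kappa_0\sigma_r(R)$. It returns a symmetric $B$ of rank $r$ with $\|B-[R]_r\|\le\delta\sigma_{r+1}(R)$. This models the black box NoisyMC discussed in [HW14], with a cost that grows polynomially in $r$, $\kappa_0$ and $1/\delta$.

**Theorem 3.** *Let $M$ have nonzero eigenvalues $1,\frac12,\dots,2^{-(k-1)}$. There is a $(\kappa_0,\delta)$-oracle with the following property. If a sequence of calls $R\leftarrow R-B$ of total rank $N\le n-k$ starts at $R=M$ and reaches $\|R\|\le\sigma_k$, then*
$$(N+k)\,\kappa_0/\delta\ \ge\ 2^{-13}\,4^{\sqrt{\log\kappa}} .$$

**Remark (Scope).** Theorem 2 does not cover reuse of a sample across steps, or block truncations close to the noise level. Least squares subroutines are covered only through their guarantee, in Theorem 3. We do not prove that Alternating Minimization itself behaves like the worst oracle.

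### 3.3 Running Time

Algorithm 1 draws $J(L+1)$ samples. Since $2^J=O(\bar\Psi\log n)$, we have $d=O(\mu\bar\Psi\log^4n)$. The hypothesis of Theorem 1 then gives $d\le n$ and $J\le\log n$, and the bound on $D$ follows. The samples can be obtained by splitting one sample of degree $D$ [HW14, Appendix A].

Keeping $\widehat M$ in factored form, each sample costs $O(nd\ell_J)$ expected operations. The total is $O(nD^2)$.

## 4 Proof of the Lower Bounds

Theorem 2 follows from two lemmas. The first says that each step moves away from the span of everything before it.

**Lemma 4.** *Under the hypotheses of Theorem 2, the following holds with probability $1-O(n^{-0.09})$. For every step $t$, of degree $d_t$, and every $X$ with $s\ge1$ orthonormal columns in $\mathcal X_t$,*
$$\det\big(X^T\Pi_{\mathcal W_t^\perp}X\big)\ge\big(80(1+d_t/s)\big)^{-s}.$$

The second limits cancellation among rank-one matrices.

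**Lemma 5.** *Let $\varphi\ge0$ be nondecreasing. Let $x_1,\dots,x_N$ be unit vectors, any $m$ of which have Gram determinant at least $e^{-\varphi(m)}$. Suppose $\|\sum_i\alpha_ix_ix_i^T\|\le\varepsilon$ with $\varepsilon>0$, and that $a_i=|\alpha_i|$ is positive and nonincreasing. Put $\psi(m)=5+\varphi(m)/(2m)$. Then for integers $1\le r\le N$ and $J\ge0$ with $2^Jr\ge N$,*
$$\ln(a_r/\varepsilon)\le\sum_{j=0}^{J-1}\psi(2^jr)+2\psi(2^Jr).$$

### 4.1 Putting it together

*Proof of Theorem 2.* Assume the event of Lemma 4. Expand $M$ and each $B_t$ in orthonormal eigenvectors. This writes $M-\widehat M=\sum_{i\le N}\alpha_ix_ix_i^T$ with $N\le k+D$. After sorting, $a_r\ge\sigma_r$ for $r\le k$.

Choose any $m$ of the vectors, with $s_t$ of them from step $t$. Apply Gram–Schmidt block by block, starting with the eigenvectors of $M$. The vectors preceding block $t$ lie in $\mathcal W_t$. Hence the Gram determinant is at least
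$$\prod_{t:s_t>0}\big(80(1+d_t/s_t)\big)^{-s_t}\ge\big(80(1+D/m)\big)^{-m},$$
by concavity of the logarithm.

Apply Lemma 5 with $\varphi(m)=m\ln(80(1+D/m))$ and $J=\lceil\log((k+D)/r)\rceil$. For $j\le J$ we have $1+D/(2^jr)\le2^{J-j+1}$, so $\psi(2^jr)/\ln2\le11+(J-j)/2$. Therefore
$$\log_+(\sigma_r/\varepsilon)\le11(J+2)+\frac{J(J+1)}4\le\frac{(J+23)^2}4 .$$
This gives $2\sqrt{\log_+(\sigma_r/\varepsilon)}\le\log((k+D)/r)+24$, which is the first inequality. The second follows from $\sum_{r\le k}1/r\le1+\ln k$. ∎

*Proof of Theorem 3.* Write $[R]_r=\sum_{i\le r}\lambda_iw_iw_i^T$ and $\eta=\delta\sigma_{r+1}(R)/\sigma_1(R)$. The oracle picks orthonormal vectors $g_i$, orthogonal to $\mathcal R(M)$ and to all its earlier picks. It returns
$$B=\sum_{i\le r}\lambda_ix_ix_i^T,\qquad x_i=\sqrt{1-\eta^2}\,w_i+\eta g_i.$$
Subtracting $B$ replaces each $\lambda_i$ by the two eigenvalues $\pm\eta\lambda_i$, and leaves the other nonzero eigenvalues unchanged. So the answer is valid, and $\|R\|$ never increases.

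A call replaces only eigenvalues of magnitude at least $\|R\|/\kappa_0$. While $\|R\|>\kappa_0\sigma_k$, the matrix $M$ has an eigenvalue in $[\|R\|/(2\kappa_0),\|R\|/\kappa_0)$. Neither this call nor an earlier one replaces it. Hence $\eta\ge\delta/(2\kappa_0)$, and each $x_i$ is at least this far from the span of $\mathcal R(M)$ and the earlier vectors.

Stop when $\|R\|\le\kappa_0\sigma_k$ for the first time. Apply Lemma 5 with $r=1$, $\varepsilon=\kappa_0\sigma_k$ and $\varphi(m)=2m\ln(2\kappa_0/\delta)$. It gives
$$\log\kappa\le\big(\log(N+k)+4\big)\big(\log(\kappa_0/\delta)+9\big),$$
and the AM–GM inequality finishes the proof. ∎

Coherence plays no part in this example. When $n$ is a power of two, the eigenvectors of $M$ and all the $g_i$ can be normalized Hadamard columns.

## 5 Proof of Lemma 4

Put $K=n^{1/100}$. We may assume that $n$ is large. All three rules reduce to the following claim.

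**Claim 6.** *Fix a symmetric $A$ with $\|A\|_\infty\le1/n$, a matrix $V$ with $\|V\|\le1$ and at most $K$ columns, and a subspace $\mathcal W$ of dimension at most $K$. Let $S=P_\Omega(A)V+\tau G$, where $\tau\in[0,1]$ and $\Omega$ has degree $d\in[1,K]$. With probability $1-O(n^{-0.1})$, every $X=SF$ with $s$ orthonormal columns and $\|F\|\le2/\theta$ satisfies*
$$\operatorname{tr}\big[(X^T\Pi_{\mathcal W^\perp}X)^{-1}\big]\le5(s+d).$$

*Proof.* Let $v_j^T$ be the rows of $V$, and let $H=\{j:\|v_j\|^2>n^{-1/2}\}$. Then $|H|\le Kn^{1/2}$. Let $E=P_\Omega(A)-A$. Obtain $A'$ and $E'$ from $A$ and $E$ by zeroing the rows and columns in $H$. We have
$$\|A-A'\|_F^2\le2Kn^{-1/2},\qquad |E_{ij}|\le1,\qquad \mathbb E E_{ij}^2\le1/n.$$
By independence, every fixed $Y$ satisfies
$$\mathbb E\|Y^TEV\|_F^2\le2\|Y\|_F^2\|V\|_F^2/n,\tag{1}$$
and the same holds for $E'$.

Let $\mathcal W^+=\mathcal W+\mathcal R(S-E'V)$. This space has dimension at most $2K$ and is independent of $E'$. With $c_j=\|A'e_j\|$, put
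$$Q=\mathbb E\,(E'V)^T(E'V)=\frac{1-p}{p}\sum_jc_j^2v_jv_j^T .$$
We will control three errors:
$$\Delta_1=\Pi_{\mathcal W}(S-A'V),\qquad\Delta_2=\Pi_{\mathcal W^+}E'V,\qquad\Delta_3=(E'V)^T(E'V)-Q.$$

Each has $\mathbb E\|\Delta_i\|_F^2=O(K^2n^{-1/2})$. For $\Delta_1$, write $S-A'V=(A-A')V+EV+\tau G$, and use (1) and $\mathbb E\|\Pi_{\mathcal W}G\|_F^2\le K^2/n$. For $\Delta_2$, condition on $\mathcal W^+$ and use (1). For $\Delta_3$, expand
$$(E'V)^T(E'V)=\sum_{i,j,l}E'_{ij}E'_{il}\,v_jv_l^T.$$
The terms with $j=l$, grouped by the pair $\{i,j\}$, are independent. Their total variance is at most $4\sum_{j\notin H}\|v_j\|^4\le4Kn^{-1/2}$. The products $E'_{ij}E'_{il}$ with $j<l$ are centered and pairwise orthogonal. They contribute at most $2K^2/n$.

By Markov's inequality, all three errors have norm at most $n^{-0.19}$ with probability $1-O(n^{-0.1})$. Assume this event.

Let $\Gamma=X^T\Pi_{\mathcal W^\perp}X$ and $\zeta=8n^{-0.09}$, and put $\widetilde\Gamma=\Gamma+\zeta I$. The matrices $S$ and $E'V$ have the same projection onto $(\mathcal W^+)^\perp$, and $\|F\|^2\le4n^{0.1}$. So the bounds on $\Delta_2$ and $\Delta_3$ give
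$$F^TQF\preceq\widetilde\Gamma.\tag{2}$$
Since $I=\Gamma+X^T\Pi_{\mathcal W}X$, the bound on $\Delta_1$ gives
$$I\preceq\widetilde\Gamma+2(A'VF)^T(A'VF).\tag{3}$$

Write $A'=\hat A\operatorname{diag}(c)$, where the columns of $\hat A$ have norm at most one. By (2),
$$\|A'VF\widetilde\Gamma^{-1/2}\|_F^2\le\|\hat A\|_F^2\,\|\operatorname{diag}(c)VF\widetilde\Gamma^{-1/2}\|^2\le\frac{np}{1-p}\le2d.$$
Conjugating (3) by $\widetilde\Gamma^{-1/2}$ and taking traces gives $\operatorname{tr}\widetilde\Gamma^{-1}\le s+4d\le5K$. In particular $\widetilde\Gamma\succeq I/(5K)\succeq5\zeta I$. Hence $\Gamma\succeq\frac45\widetilde\Gamma$, and the claim follows. ∎

By AM–GM, the conclusion of Claim 6 implies
$$\det(X^T\Pi_{\mathcal W^\perp}X)\ge(5(1+d/s))^{-s}.$$
Now condition on the history before step $t$. Take $\mathcal W=\mathcal W_t$ and write $\Pi_\perp=\Pi_{\mathcal W^\perp}$.

**Power step.** Every orthonormal $X$ in $\mathcal X_t$ equals $SF$ with $\|F\|\le1/\theta$, so the claim applies directly.

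For the other two rules, apply the claim with $\tau=0$ and with $V$ an orthonormal basis of $\mathcal W$.

**Top eigenvector.** Let $x$ be the unit eigenvector, with eigenvalue $\lambda$, and let $\eta=\|\Pi_\perp x\|$. We may assume $\eta\le1/2$. The vector
$$y=Z\Pi_{\mathcal W}x=\lambda x-Z\Pi_\perp x$$
has $\|y\|\ge|\lambda|/2$ and $\|\Pi_\perp y\|\le2\eta|\lambda|$. The claim applies to $y/\|y\|$ and gives $16\eta^2\ge1/(5(1+d))$.

**Truncation.** Let $Y$ be an orthonormal eigenbasis of $\mathcal X_t$, with $ZY=Y\Lambda$. Put $\rho=\|E\|\|\Lambda^{-1}\|\le d^{-1/4}/4$. Since $\Pi_\perp A=0=A\Pi_\perp$,
$$\|\Pi_\perp Y\|=\|\Pi_\perp EY\Lambda^{-1}\|\le\rho,\qquad\|Y-Z\Pi_{\mathcal W}Y\Lambda^{-1}\|=\|E\Pi_\perp Y\Lambda^{-1}\|\le\rho^2.$$
Given an orthonormal $X=YO$, let $\hat X$ be the orthonormal polar factor of $Z\Pi_{\mathcal W}Y\Lambda^{-1}O$. Then $\|X-\hat X\|\le2\rho^2\le1/(8\sqrt d)$, and $\hat X=SF$ with $\|F\|\le2/\theta$.

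By the claim, each singular value of $\Pi_\perp\hat X$ is at least $(10d)^{-1/2}$. Passing to $\Pi_\perp X$ therefore at most halves each one, and the determinant is at least $(20(1+d/s))^{-s}$.

There are at most $K$ steps, so a union bound proves Lemma 4. ∎

## 6 Proof of Lemma 5

Set $a_i=0$ for $i>N$, and define
$$\Phi(\lambda)=\sum_i\ln(1+a_i/\lambda),\qquad h(m)=\min_{\lambda\ge\varepsilon}\Big\{\ln\lambda+\frac{\Phi(\lambda)}m\Big\}.$$
We first show that, for all $m$ and all $\lambda\ge\varepsilon$,
$$2\sum_{i\le m}\ln_+(a_i/\lambda)\le\Phi(\lambda)+\varphi(m).\tag{4}$$

Let $m'$ count the indices $i\le m$ with $a_i>\lambda$. Let $H$ be the sum of the first $m'$ terms $\alpha_ix_ix_i^T$, and let $T$ be the sum of the rest. The product of the nonzero singular values of $H$ equals $\prod_{i\le m'}a_i$ times the Gram determinant of $x_1,\dots,x_{m'}$. Also $\sigma_j(H)\le\lambda+\sigma_j(T)$, because $\|H+T\|\le\varepsilon$. Using Rotfel'd's inequality (Appendix A),
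$$\sum_{i\le m'}\ln\frac{a_i}\lambda-\varphi(m)\le\sum_j\ln\Big(1+\frac{\sigma_j(T)}\lambda\Big)\le\sum_{i>m'}\ln\Big(1+\frac{a_i}\lambda\Big)\le\Phi(\lambda)-\sum_{i\le m'}\ln\frac{a_i}\lambda.$$
This is (4).

Next we show that
$$h(m)\le h(2m)+\psi(m).\tag{5}$$
Let $\lambda$ attain $h(2m)$. The derivative there is nonnegative, which means $\sum_ia_i/(a_i+\lambda)\le2m$. Put $\lambda'=\max(\lambda,a_m)$. For $i\le m$ we have $\lambda'+a_i\le2\max(a_i,\lambda)$. For $i>m$ we have $a_i\le\lambda'$, so
$$\ln(1+a_i/\lambda')\le\frac{2a_i}{a_i+\lambda'}\le\frac{2a_i}{a_i+\lambda}.$$
Using $\lambda'$ in the definition of $h(m)$, and then (4), gives
$$h(m)\le\ln\lambda+\frac1m\sum_{i\le m}\ln_+\frac{a_i}\lambda+\ln2+4\le\ln\lambda+\frac{\Phi(\lambda)}{2m}+\psi(m).$$
This is (5).

Finally, $h(r)\ge\min_\lambda\frac1r\sum_{i\le r}\ln(\lambda+a_i)\ge\ln a_r$. For $m\ge N$ the minimum defining $h(m)$ is attained at $\lambda=\varepsilon$, so
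$$h(m)-\ln\varepsilon=2\big(h(m)-h(2m)\big)\le2\psi(m).$$
Chaining (5) from $r$ to $2^Jr$ proves the lemma. ∎

## 7 Proof of Theorem 1

Put $q_j=\sqrt{\ell_j/n}$ and $\gamma=1/(8\sqrt{\log n})$. Since $J\le\log n$ and $d\le n$, we have $m_j\le\ell_j/100$ and $q_j^2\le1/C_2$.

Let $T_j=M-[M]_{2^j}$. We first check that this tail is negligible in round $j$.

**Claim 7.** *For $j<J$ we have $\|T_j\|\le\gamma\tau_j$, $\ \|T_j\|_{2,\infty}\le\gamma\tau_jq_j$ and $\|T_j\|_\infty\le\gamma\tau_jq_j^2$.*

*Proof.* Suppose $2^j<r\le k$. Then $r\,4^{\sqrt{\log_+(\sigma_r/\varepsilon)}}\le\bar\Psi\le2^{J-b}$. So $u=J-b-j$ is positive and $\log(\sigma_r/\varepsilon)\le u^2/4$. On the other hand,
$$\log(\varepsilon_{j+1}/\varepsilon)=(u+b-1)(u+b)/4\ge u^2/4+b.$$
Hence $\sigma_r\le2^{-b}\varepsilon_{j+1}\le\gamma\tau_j$, which is the first bound.

It follows that $T_i-T_{i+1}$ has row norms at most $\gamma\tau_i\sqrt{\mu2^{i+1}/n}$ and entries at most $\gamma\tau_i\mu2^{i+1}/n$. While $T_{i+1}\ne0$, we have $\tau_{i+1}/\tau_i\le2^{-b/2}\le1/4$. Summing over $i\ge j$ gives the other two bounds. ∎

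Let $R_j$ be the residual at the start of round $j$, and let $G_i^*$ be the last Gaussian matrix drawn in round $i$. We maintain two inductive hypotheses.

**(H1)** $\|R_j\|\le\varepsilon_j$.

**(H2)** There are matrices $N_i$ for $i<j$, with $\|N_i-G_i^*\|\le2\gamma$ and $\|N_i\|_{2,\infty}\le2q_i$, such that $\mathcal R(R_j-T_j)\subseteq\mathcal R(W)$, where
$$W=[\,U^{(\le2^j)}\mid N_0\mid\cdots\mid N_{j-1}\,].$$

Both hold for $j=0$, since $\sigma_1\le\varepsilon2^{J^2/4}$. By construction we also have
$$\operatorname{rank}(R_j-T_j)\le2^j+\sum_{i<j}m_i=m_j.$$
Fix a round, assume (H1) and (H2), and drop the subscript $j$ from $R,T,q,\ell,m,\tau$.

Let $Y$ hold the orthonormal eigenvectors of $R$ whose eigenvalues $\lambda_i$ have magnitude at least $\tau$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. There are at most $m$ of them, because $\sigma_{m+1}(R)\le\|T\|<\tau$.

### 7.1 The Gaussian noise

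Except with probability $O(n^{-4})$, each Gaussian matrix $G$ of this round satisfies
$$\|G\|\le\tfrac32,\qquad\|G\|_{2,\infty}\le\tfrac32q,\qquad\|Y^TG\|\le\tfrac32q,\tag{6}$$
$$\sigma_{\min}\big([\,U^{(\le2^j)}\mid G_0^*\mid\cdots\mid G_{j-1}^*\mid G\,]\big)\ge\tfrac34,\tag{7}$$
and, for any one matrix $F_0$ independent of $G$,
$$\|z^T(F_0+Y^TG)\|\ge\tfrac12q\|z\|\quad\text{for all }z.\tag{8}$$

These follow from the Gaussian bound in Appendix A with $t=\sqrt\ell/10$. In (7) there are at most $2\ell$ Gaussian columns, so the Gram matrix is within $O(q)$ of the identity. For (8), restrict to the kernel of $F_0$. This has dimension at least $0.99\ell$, and on it the matrix is purely Gaussian with at most $\ell/100$ rows.

### 7.2 Coherence

Suppose that $\|N-G\|\le2\gamma$ and $\|N\|_{2,\infty}\le2q$. By (7) and (H2), the matrix $[W\mid N]$ has least singular value at least $\frac34-2\gamma\sqrt J\ge\frac12$. Its squared row norms are at most $q^2+4\sum_{i\le j}q_i^2\le9q^2$. Consequently,
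$$\mathcal R(A)\subseteq\mathcal R([W\mid N])\quad\Longrightarrow\quad\|A\|_{2,\infty}\le6q\|A\|.\tag{9}$$
The same argument applies to $W$ alone. With Claim 7 and the symmetry of $R-T$, it gives
$$\|R\|_{2,\infty}\le13\varepsilon_jq,\qquad\|R\|_\infty\le73\varepsilon_jq^2,\qquad\|Y\|_{2,\infty}\le7q.\tag{10}$$
The last bound uses $Y=(R-T)Y\Lambda^{-1}+TY\Lambda^{-1}$, whose first term has norm at most $1+\gamma$.

We show by induction that every iterate has $\|X\|_{2,\infty}\le6q$. This is true for $X=0$. Given such an $X$, let $E=P_\Omega(R)-R$ for the next sample. By (10), the parameters in the matrix Bernstein inequality are as follows.

| Sum | Variance | Bound on a summand |
|---|---|---|
| $E$ | $O(\varepsilon_j^2q^2/p)$ | $O(\varepsilon_jq^2/p)$ |
| $e_i^TEX$ | $O(\varepsilon_j^2q^4/p)$ | $O(\varepsilon_jq^3/p)$ |
| $Y^TEX$ | $O(\varepsilon_j^2q^4/p)$ | $O(\varepsilon_jq^4/p)$ |

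For the last line, let $x_i^T$ and $y_i^T$ be the rows of $X$ and $Y$. The two variance matrices are dominated by $\frac2p\sum_{i,l}R_{il}^2\|x_l\|^2y_iy_i^T$ and by the same sum with $x$ and $y$ exchanged.

Our parameters give $q\sqrt{(\log n)/p}\le1$ and $\varepsilon_jq\sqrt{(\log n)/p}=960\gamma\tau/\sqrt{C_2}$. So for large $C_2$, except with probability $O(n^{-4})$,
$$\|E\|\le\gamma\tau,\qquad\|EX\|_{2,\infty}\le\gamma\tau q,\qquad\|Y^TEX\|\le\gamma\tau q.\tag{11}$$

Now write
$$S=(R-T)X+\tau N,\qquad N=G+(E+T)X/\tau.$$
By (6), (11) and Claim 7, this $N$ meets the conditions for (9). Thus $\sigma_{\min}(S)\ge\tau/2$, and the next iterate has row norms at most $6q$.

Take $N_j$ to be the last such $N$ of the round. Then (H2) holds for $j+1$, because
$$R_{j+1}-T_{j+1}=(R_j-T_j)+(T_j-T_{j+1})-B .$$

### 7.3 Convergence

Let $w=Y^TXX^TY$, and let $w'$ be its value at the next iterate. Put
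$$F=Y^TS=\Lambda Y^TX+Y^TEX+\tau Y^TG.$$
By (8), $\|z^TF\|\ge\tau q\|z\|/2$ for every $z$. By (6) and (11),
$$\|z^T\Lambda Y^TX\|\le\|z^TF\|+2\tau q\|z\|\le5\|z^TF\|.$$
Together these give $\Lambda w\Lambda+\tau^2q^2I\preceq29FF^T$.

Also $\|(I-YY^T)S\|\le3\tau$, so $S^TS\preceq F^TF+9\tau^2I$. Since $w'=F(S^TS)^{-1}F^T$, we obtain
$$(w')^{-1}\preceq I+9\tau^2(FF^T)^{-1}\preceq I+261\tau^2\big(\Lambda w\Lambda+\tau^2q^2I\big)^{-1}.$$

The right side decreases in $w$ and is diagonal when $w$ is diagonal. So after $t\ge1$ iterations we have $w\succeq\operatorname{diag}(1/\beta_i(t))$, where
$$\beta_i(1)=262n,\qquad \beta_i(t+1)=1+\frac{261\tau^2}{\lambda_i^2}\,\beta_i(t).$$
If $\lambda_i^2\ge522\tau^2$, then $\beta_i(L-1)\le3$, and so $\beta_i(L)\le1+783\tau^2/\lambda_i^2$. This gives $\lambda_i^2(1-1/\beta_i(L))\le783\tau^2$, a bound that holds trivially for the smaller eigenvalues.

For the final iterate, with $\Pi=XX^T$, we conclude that
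$$\|(I-\Pi)R\|\le\|\Lambda(I-w)\Lambda\|^{1/2}+\tau\le29\tau.$$
Applying (11) to the sample in step 3 gives $\|R-\Pi P_\Omega(R)\Pi\|\le59\tau$. Since $\sigma_{m+1}(R)\le\tau$, truncation to rank $m$ changes $\Pi P_\Omega(R)\Pi$ by at most $60\tau$. Hence $\|R-B\|\le119\tau\le\varepsilon_{j+1}$, which is (H1) for $j+1$.

A union bound over the $O(\log^2n)$ iterations, together with $\varepsilon_J=\varepsilon$, proves Theorem 1. ∎

**Remark.** In the range of Theorem 2, a successful run of Algorithm 1 is a run of an additive scheme. Divide $R$ and $\tau$ by $73\varepsilon_j\ell$, which is at least $n\|R\|_\infty$ by (10). The rescaled $S$ has least singular value at least $\tau/(146\varepsilon_j\ell)\ge1/d\ge\theta$. So each iteration is a power step in which the cutoff discards nothing, and step 3 only selects $B_t$.

## A Useful statements

**Rotfel'd's inequality [Rot67].** If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then square matrices $A,B$ of the same size satisfy
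$$\sum_jf(\sigma_j(A+B))\le\sum_jf(\sigma_j(A))+\sum_jf(\sigma_j(B)).$$

**Matrix Bernstein [Tro12].** Let $Z_i$ be independent centered matrices with both dimensions at most $n$ and with $\|Z_i\|\le\beta$. Let
$$v=\max\Big\{\Big\|\sum_i\mathbb EZ_iZ_i^T\Big\|,\ \Big\|\sum_i\mathbb EZ_i^TZ_i\Big\|\Big\}.$$
With probability at least $1-n^{-5}$, we have $\|\sum_iZ_i\|=O(\sqrt{v\log n}+\beta\log n)$.

**Gaussian matrices [DS01].** Consider an $a\times a'$ matrix with independent $N(0,1)$ entries, where $a\ge a'$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{a'}+t$ of $\sqrt a$.
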